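# How many states does a delay replace? Minimal orders in $\mathcal H_2$ approximation of regular low-pass systems with input/output delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order that a reduced model with free input/output delays needs to reach a given $\mathcal H_2$ error is determined for *regular* systems, whose Bode slope dominates a weighted count of their poles and zeros. These include all chains of first-order lags and of second-order lags with damping at least $\zeta>1/\sqrt2$. For a scalar system and a relative error at most $1/2$, the minimal order is comparable to the number of decibels lost over the last octave of the required bandwidth, with constants depending only on the regularity constant. The relative error therefore decays exponentially in the reduced order, uniformly in the number and values of the time constants. Uniform convergence fails without the delay, and also at damping $1/\sqrt2$.

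For $n_y\times n_u$ systems with regular channels, a linear program gives delays for which the order is optimal within a factor $O(n_yn_u)$, with channel tolerances enlarged by $\sqrt2$. Finally, the minimal order is given asymptotically by a maximum-weight matching when the channels consist of generic dead times, stable biproper rational factors without imaginary zeros, and a common regular filter of infinite order.

## 1. Introduction

Model approximation is useful when a few states can do the work of many. A system that responds only after a long wait is a difficult case, because a rational model spends most of its states on the wait. Process engineers therefore replace fast lags by a dead time, for instance through Skogestad's half rule [1].

The corresponding $\mathcal H_2$ problem was treated with Lyapunov equations by Halevi [2] and with interpolation by Pontes Duff, Poussot-Vassal and Seren [3], who extended the conditions of [4] to multiple input/output (I/O) delays. Other model structures are covered in [5]. These works describe stationary points. They do not say how many states are needed or how many the delays save. In [3] the benefit is shown numerically, on a chain of twenty lags. Likewise, Pelling and Sarradj [6] extract I/O delays by a linear program and support it with experiments.

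On the approximation theory side, Glover, Lam and Partington [7, 8] obtained convergence rates for delay-free approximation of a fixed delay system. Lower bounds for delay-free $\mathcal H_2$ approximation are given in [9, 10]. We know of no earlier two-sided estimate in which the delays are optimized and the constants are independent of the original order.

This paper gives such estimates for the regular systems of Definition 2.1. Let $\Omega$ be the frequency beyond which a scalar system $G$ has energy $\varepsilon^2$, where $\varepsilon\le\|G\|/2$. The main result is that the least order reaching the error $\varepsilon$ with a free delay satisfies
$$
n^\star(\varepsilon)\asymp\log\frac{|G(i\Omega/2)|}{|G(i\Omega)|},
\qquad\text{and hence}\qquad
n^\star(\varepsilon)\le C\log\frac{\|G\|}{\varepsilon}.
$$
For chains of first-order lags the constants are absolute. We also locate the optimal delay, and show that a long delay left to the rational part costs asymptotically $\Omega/\pi$ states per unit of time. Two multivariable theorems follow. One selects the delays for arbitrary regular channels, within the factors stated in the abstract. The other gives the exact asymptotic order for the dead-time matrices described there, and proves that the program of [6] is asymptotically optimal for those that are square.

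Three ideas come from elsewhere. The count $\Omega/\pi$ is the time–bandwidth count of Landau and Pollak [11]. Averaging a reproducing kernel over shifts is used in Nikolskii-type inequalities [12]. The link between degrees of minors and matchings is classical [13].

Section 2 fixes the notation and the problem, and Section 3 collects preliminary estimates. Section 4 proves the order bounds. Section 5 applies them, in particular to the example of [3], and Section 6 concludes.

## 2. Notations and problem statement

**Notations.** The space $L_2$ on the imaginary axis carries the measure $d\omega/2\pi$, and its norm is $\|\cdot\|$. Matrices are measured in the Frobenius norm. We write $L_2=\mathcal H_2\oplus\mathcal H_2^-$, with projections $P_+$ and $P_-$ onto positive and negative times. A multiplier is *causal* (*anticausal*) if it is bounded and analytic in the right (left) half-plane.

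A reduced model of order $n$ is
$$
\hat H_d=\Delta_o\hat H\Delta_i,\qquad \hat H(s)=\hat C(sI_n-\hat A)^{-1}\hat B,
$$
with real matrices, $\hat A$ Hurwitz, $\Delta_o=\operatorname{diag}(e^{-s\gamma_j})$, $\Delta_i=\operatorname{diag}(e^{-s\tau_k})$ and $\gamma_j,\tau_k\ge0$. In the scalar case $\hat H_d=e^{-s\tau}\hat H$. If $g$ is the impulse response of $G$, then
$$
\|G-e^{-s\tau}\hat H\|^2=\int_0^\tau g(t)^2\,dt+\|P_+(e^{s\tau}G)-\hat H\|^2. \tag{1}
$$

The scalar systems considered are the real, nonzero $G\in\mathcal H_2$ of the form
$$
G(s)=a_0\,s^{p}e^{-ds}\prod_{z\neq0}(1-s/z)^{\sigma_z},\qquad d\ge0,\qquad \sum_{z\ne0}\frac1{|z|}<\infty. \tag{2}
$$
Here $z$ runs over the *roots* of $G$, meaning its zeros ($\sigma_z=1$) and poles ($\sigma_z=-1$), repeated according to multiplicity. The poles lie in the open left half-plane, and the list of roots may be infinite. Define
$$
E(\omega)^2=\frac1\pi\int_\omega^\infty|G(iy)|^2dy,\qquad
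\nu(\omega)=\sum_z\min\Big(1,\frac{\omega^2}{|z|^2}\Big),\qquad
D(\omega)=d+\sum_{|z|>\omega}\frac{\sigma_z}{z}.
$$
Thus $D(\omega)$ is the dead time plus the time constants that are fast at frequency $\omega$, signed as in [1]. Note that $\nu(\omega)\le\nu(\lambda\omega)\le\lambda^2\nu(\omega)$ for $\lambda\ge1$.

For $0<\varepsilon<\|G\|$, the *bandwidth* $\Omega$ and the *onset time* $t_\varepsilon$ are given by
$$
E(\Omega)=\varepsilon,\qquad t_\varepsilon=\max\Big\{t\ge0:\int_0^tg^2\le\varepsilon^2\Big\}.
$$
Without an argument, $\nu$ and $D$ stand for $\nu(\Omega)$ and $D(\Omega)$. Replacing $G(s)$ by $G(\Omega s)$ preserves orders and relative errors, so most proofs take $\Omega=1$.

**Definition 2.1 (Regular system).** Let $\alpha>0$. A system (2) without imaginary zeros is *$\alpha$-regular* if its Bode slope satisfies
$$
\kappa(\omega):=-\omega\frac{d}{d\omega}\log|G(i\omega)|\ \ge\ \alpha\,\nu(\omega)\qquad\text{for all }\omega>0.
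$$

The magnitude of such a system is decreasing. Positive constants $c,C$, including those implied by $\asymp$, depend at most on $\alpha$ and may change from line to line. Subscripts indicate any further dependence.

**Problem statement.**

**Problem 2.1 (Minimal order with delays).** Given $G$ and $\varepsilon$, determine the least order $n^\star(\varepsilon)$ of a model with $\|G-\hat H_d\|\le\varepsilon$, and locate its delays. In the scalar case, compare it with the least order $n(\tau,\varepsilon)$ for a prescribed delay $\tau$, in particular $\tau=0$.

## 3. Preliminary results

We first show that regularity is a property of the building blocks of a chain and does not depend on its length.

**Proposition 3.1 (Examples of regular systems).**

1. *A series connection of $\alpha$-regular systems and dead times is $\alpha$-regular.*
2. *A system (2) without zeros, whose poles have damping at least $\zeta\in(1/\sqrt2,1]$, is $(\zeta^2-\frac12)$-regular.*
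3. *A stable, strictly proper rational system without imaginary zeros is regular if $\kappa>0$ on $(0,\infty)$ and $\lim_{\omega\to0}\kappa(\omega)/\omega^2>0$.*

*Proof.* The slope $\kappa$ is additive and $\nu$ is subadditive under products, which gives (1). For (2), put $x=T^2\omega^2$. The lag $1/(1+Ts)$ has $\kappa=x/(1+x)\ge\nu/2$. With $\beta=2\zeta^2-1$, the block $1/(1+2\zeta Ts+T^2s^2)$ has
$$
\kappa=\frac{2x(\beta+x)}{1+2\beta x+x^2}\ge\frac{2\beta x}{1+x}\ge\frac\beta2\,\nu .
$$
In (3), $\kappa/\nu$ is continuous and positive, with positive limits at $0$ and $\infty$. $\square$

**Proposition 3.2 (Anticausal multipliers preserve the order).** *Let $X\in L_2$ be a matrix function, let $\hat H$ have order $n$, and let $U,U'$ be real anticausal multipliers. Then $\hat H'=P_+(U\hat HU')$ has order at most $n$, and*
$$
\|P_+(UXU')-\hat H'\|\le\|U\|_\infty\|U'\|_\infty\|P_+X-\hat H\|.
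$$

*Proof.* For $v\in\mathcal H_2^-$ we have $P_+(\hat H'v)=P_+\big(UP_+(\hat HU'v)\big)$. Hence the Hankel operator of $\hat H'$ factors through that of $\hat H$ and has rank at most $n$. The inequality holds because $U(P_-X)U'\in\mathcal H_2^-$. $\square$

The next result explains why a delay helps. It cancels the first-order effect of the fast roots, and what remains is controlled by $\nu$.

**Proposition 3.3 (Slow/fast factorization).** *Let $G$ be as in (2), $\Omega=1$, $V=e^{sD}G$ and $\Lambda\ge2$. On $|s|\le\Lambda$,*
$$
V(s)=a\,e^{\Psi(s)}\prod_{|z|\le2\Lambda}(s-z)^{\sigma_z},\qquad |\Psi|+|\Psi'|\le C_\Lambda\nu, \tag{3}
$$
*where $a$ is a constant and the product has at most $4\Lambda^2\nu$ factors.*

*Now take $\Lambda=2$. Let $B_0$ be the stable all-pass function whose poles are those of $G$ in $|z|\le4$, and let $\Gamma$ be the circle $|s|=2$ together with its vertical diameter. For $\tilde V=V$ and for $\tilde V=V/B_0$,*
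$$
\int_\Gamma\big|\log|\tilde V/a|\big|\,|ds|\le C\nu. \tag{4}
$$
*In particular,*
$$
\int_1^2\log|G(i\omega)|\,d\omega\le0\quad\Longrightarrow\quad\int_\Gamma\log^+|\tilde V|\,|ds|\le C\nu. \tag{5}
$$

*Proof.* The number of factors is at most $\nu(2\Lambda)\le4\Lambda^2\nu$. Formula (3) holds with
$$
\Psi(s)=s\sum_{1<|z|\le2\Lambda}\frac{\sigma_z}{z}+\sum_{|z|>2\Lambda}\sigma_z\Big(\log\Big(1-\frac sz\Big)+\frac sz\Big).
$$
Each term and its derivative are bounded by $C_\Lambda|z|^{-2}$.

Division by $B_0$ reflects the slow poles across the imaginary axis. Since $\int_\Gamma|\log|s-z||\,|ds|$ is bounded for $|z|\le4$, (4) follows. Under the hypothesis of (5), restricting (4) to $[i,2i]$ gives $\log|a|\le C\nu$, and (5) follows from (4). $\square$

**Proposition 3.4 (Tail of a regular system).** *Let $G$ be $\alpha$-regular and $\varepsilon\le\|G\|/2$. Then $\nu\ge1/16$. For $\omega\ge\Omega$ and $\lambda\ge1$,*
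$$
|G(i\lambda\omega)|\le C\lambda^{-3/4}|G(i\omega)|,\qquad
E(\omega)^2\le C\omega|G(i\omega)|^2,\qquad
E(\lambda\Omega)\le\lambda^{-c}\varepsilon. \tag{6}
$$
*Moreover,*
$$
\log\frac{|G(i\Omega/2)|}{|G(i\Omega)|}\asymp\nu,\qquad \nu\le C\log\frac{\|G\|}{\varepsilon}. \tag{7}
$$

*Proof.* Take $\Omega=1$ and suppose $\nu<1/16$. Then all roots have $|z|>4$. Since $\sum\sigma_z/z$ is real and $|\log(1-w)+w|\le|w|^2$ for $|w|\le1/2$, we get $|G(2i)|\ge e^{-1/4}|G(0)|$. By monotonicity, $\int_1^2|G|^2\ge e^{-1/2}\int_0^1|G|^2$. But $\varepsilon\le\|G\|/2$ means $\int_1^\infty|G|^2\le\frac13\int_0^1|G|^2$, a contradiction.

Let $\omega_1=\sup\{\omega:\nu(\omega)\le1/\alpha\}$, possibly infinite. Then $\kappa\ge1$ beyond $\omega_1$, and at most $1/\alpha$ roots have $|z|<\omega_1$. Fix $A\ge2$. Call $\omega$ exceptional if it is within a factor $A$ of $\omega_1$ or of the modulus of one of these roots. For a nonexceptional $\omega\in[1,\omega_1)$, consider
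$$
\kappa(\omega)=-\operatorname{Re}\sum_z\sigma_z\frac{i\omega}{i\omega-z}.
$$
A root with $|z|\le\omega/A$ contributes $-\sigma_z+O(1/A)$. All other roots have $|z|\ge A\omega$. Their terms linear in $\omega$ have a purely imaginary sum, and their remainders add up to $O(\nu(A\omega)/A^2)$. Thus $\kappa(\omega)$ is within $O(1/(\alpha A))$ of an integer. Since $\kappa(\omega)\ge\alpha/16$, a large $A=A(\alpha)$ forces $\kappa(\omega)\ge3/4$.

The exceptional set has bounded logarithmic measure, and $\kappa\ge0$ on it. This gives the first inequality of (6), and integration gives the second. The second says that $-\omega(\log E)'\ge c$, which gives the third.

In (7), the lower bound on the ratio follows from $\kappa\ge\alpha\nu/4$ on $[1/2,1]$. For the upper bound, monotonicity and (4) give
$$
\log\frac{|G(i/2)|}{|G(i)|}\le2\int_0^{1/2}\log|G|-\int_1^2\log|G|\le C\nu.
$$
Finally, $\varepsilon^2\le C|G(i)|^2\le Ce^{-c\nu}|G(i/2)|^2\le Ce^{-c\nu}\|G\|^2$. $\square$

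For the lower bounds, the magnitude of $G$ is clipped at its band-edge value. Let $\eta=|G(i\Omega)|$, and let $\Theta$ be the causal outer function with $|\Theta|=\min(1,\eta/|G|)$ on the axis.

**Proposition 3.5 (Time localization of the clipped response).** *Let $G$ be $\alpha$-regular and $\varepsilon\le\|G\|/2$. Let $F$ be either $\Theta e^{sD}G$ or $\overline\Theta e^{sD}G$. Then*
$$
|F|\le\eta,\qquad \|F\|^2=\eta^2\Omega/\pi+\varepsilon^2. \tag{8}
$$
*For every $\delta>0$, the inverse transform $f$ of $F$ has energy at most $\delta\eta^2\Omega/\pi$ outside $|t|\le C_\delta\nu/\Omega$.*

*Proof.* Since $|F|=\min(|G|,\eta)$, (8) is immediate. Normalize $\Omega=\eta=1$ and regard $F$ as a function of $\omega$. By Plancherel's theorem,
$$
\frac1{h_0}\int_0^{h_0}\|F(\cdot+h)-F\|^2dh
=2\int\Big(1-\frac{\sin h_0t}{h_0t}\Big)|f|^2dt
\ge\int_{|t|\ge2/h_0}|f|^2dt.
$$
It is therefore enough to show that $\|F(\cdot+h)-F\|\to0$ as $\nu h\to0$, uniformly in $G$. Note that $h\to0$ as well, because $\nu\ge1/16$.

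By (6), $|F|\le\min(1,C|\omega|^{-3/4})$. So we only need the increments of $|F|$ and $\arg F$ to tend to zero in measure on $J=\{1/\Lambda\le|\omega|\le\Lambda\}$, uniformly in $G$, for each fixed $\Lambda\ge2$.

A function of total variation $v$ has increments of $L_1$ norm at most $vh$. The variation of $|F|$ is $2$. The variation of $\arg(e^{sD}G)$ on $[-2\Lambda,2\Lambda]$ is at most $C_\Lambda\nu$ by (3), since each linear factor contributes at most $\pi$.

It remains to treat $\arg\Theta$. Up to sign, this is the Hilbert transform of $\psi=\log^+|G|$. The function $\psi$ is even, nonincreasing in $|\omega|$ and supported in $[-1,1]$, and $\int\psi\le C\nu$ by (5). Write $\psi=\psi_1+\psi_2$ with $\psi_1=\min\big(\psi,\psi(\frac1{2\Lambda})\big)$.

The variation of $\psi_1$ is at most $C\Lambda\nu$. By the weak type $(1,1)$ inequality for the Hilbert transform [14, Ch. III], the increments of its transform exceed $\lambda$ only on a set of measure at most $C\Lambda\nu h/\lambda$. The function $\psi_2$ is supported in $|\omega|\le\frac1{2\Lambda}$ and has $L_1$ norm at most $C\nu$. Its transform thus has derivative at most $C_\Lambda\nu$ on $|\omega|\ge\frac3{4\Lambda}$. Both increments tend to zero in measure on $J$. $\square$

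## 4. Approximation by I/O delay systems: the minimal order

Three propositions lead to Theorem 4.1. The first constructs a model and does not require regularity.

**Proposition 4.1 (Construction of the model).** *Let $0<\delta\le1/10$ and $\rho>0$. There is $K=K(\delta,\rho)$ with the following property. Let $G$ be as in (2), let $\Omega>0$, and let $\tau\in\mathbb R$ satisfy*
$$
L:=\Omega(D-\tau)\ge K(1+\nu).
$$
*Then some $\hat H$ of order at most $(1+4\delta)L/\pi+K(1+\nu)$ satisfies*
$$
\|e^{s\tau}G-\hat H\|\le E((1+\delta)\Omega)+\rho E(\Omega).
$$

*Proof.* Normalize $\Omega=1$ and $\int_1^\infty|G|^2=1$. By Jensen's inequality the hypothesis of (5) holds. Put $f=e^{s\tau}G=e^{-sL}V$.

*Step 1: an all-pass function with nearly constant group delay.* Let $y_1,\dots,y_{m_0}$ be equally spaced from $-1-3\delta$ to $1+3\delta$, and let
$$
b(s)=\prod_{k=1}^{m_0}\frac{s-\beta-iy_k}{s+\beta-iy_k},\qquad\beta>0.
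$$
Then
$$
\frac1{m_0}\,\partial_x\log|b(-x+iy)|\Big|_{x=0}=\frac1{m_0}\sum_k\frac{2\beta}{\beta^2+(y-y_k)^2}.
$$
As $m_0\to\infty$ and then $\beta\to0$, this tends to $\pi/(1+3\delta)$, uniformly for $|y|\le1+2\delta$. We can thus fix $m_0$, $\beta$ and $0<x_0<\min(\beta,\delta)$, depending only on $\delta$, such that
$$
|b(-x+iy)|\ge e^{\lambda_0x},\qquad\lambda_0=\frac{\pi m_0}{1+4\delta}, \tag{9}
$$
for $0\le x\le x_0$ and $|y|\le1+2\delta$.

*Step 2: growth near the axis.* Let $s=\pm x+iy$, where $0<x\le x_0$, $|y|\le1+2\delta$ and $\operatorname{dist}(s,[-i,i])\ge x_0$. Take $\tilde V=V$ in the right half of the disc $|s|\le2$, and $\tilde V=V/B_0$ in the left half. In each half-disc $\tilde V$ is analytic, and $|\tilde V|=|G|$ on the diameter.

On the diameter, the harmonic measure of the half-disc at $s$ has density at most the half-plane Poisson kernel. On $[-i,i]$ this kernel is at most $C_\delta x$. On the arc, the density is the difference of the Poisson kernels of the disc at $s$ and $-\bar s$, which is at most $Cx$ because $|s|<3/2$.

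Let $u(x,y)$ be the half-plane Poisson integral of $|G|^2\mathbf 1_{1\le|\omega|\le2}$, so that $\int u(x,y)\,dy\le2$. Bound the subharmonic function $\log|\tilde V|$ by the harmonic average of $\log^+|\tilde V|$. By (5), the arc and $[-i,i]$ contribute at most $C_\delta\nu x$. By Jensen's inequality, the rest contributes at most $\frac12\log(1+u)$. Hence
$$
|\tilde V(s)|\le e^{C_\delta\nu x}\,(1+u(x,y)). \tag{10}
$$

*Step 3: projection.* Let $M\ge1$, and require $L\ge C_\delta\nu+M$, with $C_\delta$ from (10). Put
$$
m=\lceil(L+C_\delta\nu+M)/\lambda_0\rceil,\qquad B=B_0b^m.
$$
At the points of Step 2, (9) and (10) give
$$
|f(x+iy)|\le e^{-Mx}(1+u),\qquad |(f/B)(-x+iy)|\le e^{-Mx}(1+u). \tag{11}
$$
Let $\hat H$ be the orthogonal projection of $f$ onto $\mathcal H_2\ominus B\mathcal H_2$. It is real, stable and strictly proper, of order at most $16\nu+mm_0$.

Let $\chi$ be the average of the indicators $\mathbf 1_{|\omega|\le\xi}$ over $\xi\in[1+\delta,1+2\delta]$. Writing $f=(1-\chi)f+\chi f$ gives
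$$
\|f-\hat H\|\le E(1+\delta)+\|P_-(\chi f)\|+\|P_+(\chi f/B)\|.
$$
The inverse transform of $\mathbf 1_{|\omega|\le\xi}f/B$ is $\frac1{2\pi i}\int_{-i\xi}^{i\xi}(f/B)e^{st}ds$. Move the path to the other three sides $\Gamma_\xi$ of the rectangle $[-x_0,0]\times[-\xi,\xi]$. The norm of $e^{st}$ in $L_2(0,\infty)$ is $(2x)^{-1/2}$. By Minkowski's inequality and (11),
$$
\begin{aligned}
\|P_+(\chi f/B)\|
&\le\frac1\delta\int_{1+\delta}^{1+2\delta}\int_{\Gamma_\xi}\frac{e^{-Mx}(1+u)}{\sqrt x}\,|ds|\,d\xi\\
&\le C_\delta\Big(\int_0^\infty\frac{e^{-Mx}}{\sqrt x}\,dx+e^{-Mx_0}\Big)\le\frac{C_\delta}{\sqrt M}.
\end{aligned}
$$
The rectangle in the right half-plane gives the same bound for $\|P_-(\chi f)\|$. Since $E(1)=\pi^{-1/2}$, it remains to choose $M$, and then $K$, large in terms of $\delta$ and $\rho$. $\square$

The two lower bounds come from the magnitude and from the phase respectively. The first holds for every delay, because a delay leaves the magnitude unchanged.

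**Proposition 4.2 (Cost of the roll-off).** *Let $G$ be $\alpha$-regular and $\varepsilon\le\|G\|/2$. If $\hat H$ has order $n$ and $\|G-e^{-s\tau}\hat H\|\le\varepsilon$, then $n\ge c\nu$.*

*Proof.* Take $\Omega=1$. Since $\hat H\ne0$, we have $n\ge1$, so we may assume that $\nu$ is large. Call $\omega\in I=[1/4,1/2]$ bad if $|G-e^{-s\tau}\hat H|>|G|/2$ at $i\omega$. By Chebyshev's inequality, (6) and (7), the bad set has measure at most
$$
\frac{4\pi\varepsilon^2}{|G(i/2)|^2}\le Ce^{-c\nu}\le\frac1{32}.
$$
So each of $[1/4,5/16]$ and $[7/16,1/2]$ contains good points of total measure at least $1/32$. For good points $\omega_1$ in the first interval and $\omega_2$ in the second,
$$
\log|\hat H(i\omega_1)|-\log|\hat H(i\omega_2)|\ge\frac{\alpha\nu}{16}\log\frac75-\log3.
$$
On the other hand, $\hat H$ has fewer than $2n$ roots, and
$$
\sup_{z\in\mathbb C}\iint_{I\times I}\Big|\log\Big|\frac{i\omega_1-z}{i\omega_2-z}\Big|\Big|\,d\omega_1d\omega_2<\infty.
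$$
Integration over the good pairs gives $c\nu-C\le Cn$. $\square$

The second bound is stated for several outputs, for use in Section 4.1. Given $\hat H$ of order $n$, let
$$
\mathcal K=\{\hat C(sI-\hat A)^{-1}v:v\in\mathbb C^n\},\qquad\mathcal M=\mathcal K\oplus\mathcal H_2^-.
$$
The columns of $\hat H$ lie in $\mathcal K$. Choose an orthonormal basis $(\varphi_l)$ of $\mathcal K$, let $\mathbf e_j$ be the $j$-th coordinate vector, and put $n_j=\sum_l\|\mathbf e_j^T\varphi_l\|^2$. Then $\sum_jn_j\le n$.

**Proposition 4.3 (Cost of a residual delay).** *Let $G$ be scalar and $\alpha$-regular, $\varepsilon\le\|G\|/2$, $\tau\in\mathbb R$ and $0<\delta<1$. If $\operatorname{dist}(e^{s\tau}G\,\mathbf e_j,\mathcal M)\le\varepsilon$, then*
$$
n_j\ge(1-\delta)\frac{\Omega(D-\tau)}{\pi}-C_\delta\nu.
$$

*Proof.* For a scalar anticausal multiplier $\theta$,
$$
P_+\big(\theta\,\hat C(sI-\hat A)^{-1}v\big)=\hat C(sI-\hat A)^{-1}\theta(\hat A)v.
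$$
Hence $\theta\mathcal M\subset\mathcal M$.

Let $F=\overline\Theta e^{sD}G$ and $w_t=e^{-st}F\mathbf e_j$. For $t\le D-\tau$, the function $w_t$ is $e^{s\tau}G\mathbf e_j$ multiplied by the anticausal contraction $e^{s(D-\tau-t)}\overline\Theta$. Thus $\operatorname{dist}(w_t,\mathcal M)\le\varepsilon$, and (8) gives
$$
\|P_{\mathcal K}w_t\|^2+\|P_-w_t\|^2\ge\eta^2\Omega/\pi.
$$
By Proposition 3.5, the second term is at most $\delta\eta^2\Omega/\pi$ when $t\ge t_0=C_\delta\nu/\Omega$. Integrating in $t$ and using Plancherel's theorem,
$$
(D-\tau-t_0)(1-\delta)\frac{\eta^2\Omega}{\pi}
\le\sum_l\int_{\mathbb R}|\langle w_t,\varphi_l\rangle|^2dt
=\sum_l\big\|F\,\overline{\mathbf e_j^T\varphi_l}\big\|^2
\le\eta^2n_j.\qquad\square
$$

**Theorem 4.1 (Minimal order and optimal delay).** *Let $G$ be $\alpha$-regular and $0<\varepsilon\le\|G\|/2$.*

*(i) The minimal order with a free delay satisfies*
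$$
n^\star(\varepsilon)\asymp\nu\asymp\log\frac{|G(i\Omega/2)|}{|G(i\Omega)|}.
$$

*(ii) The onset time $t_\varepsilon$ lies within $C\nu/\Omega$ of $D$. So does the delay of every model of order $n^\star(\varepsilon)$ with error at most $\varepsilon$.*

*(iii) Let $0<\delta<1$. If $\tau=0$ or $0\le\tau\le D-C_\delta\nu/\Omega$, then*
$$
\Big|\,n(\tau,\varepsilon)-\frac{\Omega(D-\tau)_+}{\pi}\Big|\le\delta\,\Omega(D-\tau)_++C_\delta\nu.
$$

*Proof.* Apply Proposition 4.1 with $\delta/10$ in place of $\delta$ and with $\rho=1-(1+\delta/10)^{-c}$, where $c$ comes from (6). Since $\nu\ge1/16$, there is $\tau_\delta=D-C_\delta\nu/\Omega$ such that every real $\tau\le\tau_\delta$ admits an $\hat H$ with $\|e^{s\tau}G-\hat H\|\le\varepsilon$ and
$$
\operatorname{order}(\hat H)\le(1+\delta)\frac{\Omega(D-\tau)_+}{\pi}+C_\delta\nu. \tag{12}
$$
For $\tau>\tau_\delta$, apply Proposition 3.2 with $U=e^{s(\tau-\tau_\delta)}$ to the model obtained at $\tau_\delta$. It follows that for *every* real $\tau$, some $\hat H$ satisfies (12) and
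$$
\|P_+(e^{s\tau}G)-\hat H\|\le\varepsilon. \tag{13}
$$
At $\tau=0$ this is the whole error, by (1). This proves the upper bound in (iii), and Proposition 4.3 gives the lower bound.

Fix $\delta=1/2$. The delay $\max(0,\tau_\delta)$ gives $n^\star\le C\nu$. Proposition 4.2 and (7) complete the proof of (i).

For (ii), the construction shows that $t_\varepsilon\ge\tau_\delta$. Put $f=e^{st_\varepsilon}G$. Since $\Theta$ is a causal contraction, $\|P_-(\Theta f)\|\le\|P_-f\|=\varepsilon$. If $t_\varepsilon>D+C\nu/\Omega$ with $C$ large, Proposition 3.5 would instead give
$$
\|P_-(\Theta f)\|^2\ge\varepsilon^2+\frac{\eta^2\Omega}{2\pi}.
$$
Hence $|t_\varepsilon-D|\le C\nu/\Omega$. Finally, the delay $\tau$ of a minimal model is at most $t_\varepsilon$ by (1), and it satisfies $\Omega(D-\tau)\le C\nu$ by (i) and Proposition 4.3. $\square$

**Corollary 4.1 (Uniform exponential convergence).** *For every $\alpha$-regular $G$ and every $n\ge1$,*
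$$
\inf_{\tau\ge0,\ \operatorname{order}(\hat H)\le n}\frac{\|G-e^{-s\tau}\hat H\|}{\|G\|}\le Ce^{-cn}.
$$
*Over all chains of first-order lags, the supremum of the left-hand side lies between $e^{-Cn}$ and $Ce^{-cn}$, with absolute constants.*

*Proof.* Theorem 4.1(i) and (7) give $n^\star(\varepsilon)\le C\log(\|G\|/\varepsilon)$, which is the upper bound.

For the lower bound, take $G=(1+s/\sqrt N)^{-N}$ and $\varepsilon=\varrho\|G\|$ with $\varrho\le1/2$. As $N\to\infty$, $|G(i\omega)|^2$ decreases to $e^{-\omega^2}$. Hence $\Omega\to x_\varrho$ and $\nu\to x_\varrho^2$, where $\operatorname{erfc}(x_\varrho)=\varrho^2$. Since $x_\varrho^2\asymp\log(1/\varrho)$, we get $n^\star\ge c\log(1/\varrho)$ for large $N$. $\square$

**Remark 4.1 (Reading the Bode plot).** By (3), the phase lag of a regular $G$ at $\Omega$ is $\Omega D+O(\nu)$. When this lag is much larger than $\nu$, a delay-free model needs asymptotically one state per $180^\circ$ of lag. With a free delay, only the slope of the magnitude matters.

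**Remark 4.2 (Systems that are not regular).** Take $\delta=1/10$ and $\rho=1$ in Proposition 4.1, and use Proposition 3.2 if the resulting delay is negative. This gives $n^\star(2\varepsilon)\le C(1+\nu)$, with an absolute constant, for every system (2) and every $0<\varepsilon<\|G\|$.

### 4.1. Multiple input/output delays

A multivariable model has only $n_y+n_u$ delays for $n_yn_u$ channels. Theorem 4.1 gives the cost of the delay left in each channel, which leads to a linear program.

**Theorem 4.2 (Choice of the delays by linear programming).** *Let every entry $G_{jk}$ of $G$ be $\alpha$-regular, and let $0<\varepsilon\le\frac12\min\|G_{jk}\|$. Let $\Omega_{jk}$, $\nu_{jk}$ and $t_{jk}$ be the values of $\Omega$, $\nu$ and $t_\varepsilon$ for $G_{jk}$. Put*
$$
\mathcal V=\min\Big\{\sum_{j,k}\big[\nu_{jk}+\Omega_{jk}(t_{jk}-\gamma_j-\tau_k)\big]\ :\ \gamma_j,\tau_k\ge0,\ \ \gamma_j+\tau_k\le t_{jk}\Big\}.
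$$
*Every model with error at most $\varepsilon$ in each channel has order at least $c\mathcal V/(n_yn_u)$. Conversely, any minimizing delays admit a model of order at most $C\mathcal V$ with error at most $\sqrt2\,\varepsilon$ in each channel.*

*Proof.* Consider a model of order $n$ with channel errors at most $\varepsilon$. Its entry $(j,k)$ has order at most $n$ and delay $\gamma_j+\tau_k$, which is at most $t_{jk}$ by (1). Propositions 4.2 and 4.3 and Theorem 4.1(ii) give
$$
n\ge c\big[\nu_{jk}+\Omega_{jk}(t_{jk}-\gamma_j-\tau_k)\big].
$$
Averaging over the channels proves the lower bound.

For the converse, apply (12) and (13) to each channel with delay $\gamma_j+\tau_k$, and realize the entries separately. By Theorem 4.1(ii), the orders add up to at most $C\mathcal V$. In each channel, both terms of (1) are at most $\varepsilon^2$. $\square$

When the channels share their roll-off, the constant can be found exactly. Consider
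$$
G_{jk}(s)=e^{-sd_{jk}}\,q_{jk}(s)\,R(s),\qquad d_{jk}\ge0, \tag{14}
$$
under the following assumptions.

- **(A1)** $R$ is regular, has no dead time and has infinitely many roots. An example is the heat conduction model $1/\cosh\sqrt s$.
- **(A2)** Each $q_{jk}$ is real, rational, stable and biproper, without imaginary zeros.
- **(A3)** Every square submatrix of $(d_{jk})$ has a unique perfect matching of maximum weight. This holds outside finitely many hyperplanes.

Here a *matching* is a set of entries in distinct rows and columns, and its weight is their sum. For a real matrix $r$, let $W(r)$ be the maximum weight of a matching, the empty one included. Call nonnegative delays *admissible* if all the residuals $r_{jk}=d_{jk}-\gamma_j-\tau_k$ are nonnegative.

**Theorem 4.3 (Exact asymptotic order).** *Let $G$ satisfy (14) and (A1)–(A3), and let $\Omega=\Omega(\varepsilon)$ be the bandwidth of $R$. As $\varepsilon\to0$, the least order reaching the error $\varepsilon$ with fixed admissible delays is $(W(r)+o(1))\,\Omega/\pi$. With free delays,*
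$$
n^\star(\varepsilon)=\Big(\min_{\text{admissible }\gamma,\tau}W(r)+o(1)\Big)\frac\Omega\pi.
$$
*If $n_y=n_u$, then $W(r)=W(d)-\sum\gamma_j-\sum\tau_k$ for admissible delays. The minimizers are then exactly the admissible delays with the largest sum, that is, the solutions of the program of [6].*

*Proof.* *Step 1: densities.* By (A1) and $\sum1/|z|<\infty$, as $\varepsilon\to0$ we have
$$
\nu\to\infty,\qquad\nu/\Omega\to0,\qquad D\to0.
$$
Since $\kappa(\omega)\to\infty$, we also have $E(\lambda\omega)/E(\omega)\to0$ for each $\lambda>1$. Hence $\Omega(K\varepsilon)\sim\Omega(\varepsilon)$ for each fixed $K>0$.

For a matrix function $X\in L_2$, let $N(X,\varepsilon)$ be the least order of an $\hat H$ with $\|P_+X-\hat H\|\le\varepsilon$. The lower and upper limits of $\pi N(X,\varepsilon)/\Omega(\varepsilon)$ are called the *densities* of $X$. Since
$$
N(X+Y,2\varepsilon)\le N(X,\varepsilon)+N(Y,\varepsilon),
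$$
adding a term of density zero changes neither of them.

Let $\mathcal R$ be the ring of real rational functions that are bounded on the imaginary axis. Let $\mathcal U$ consist of the matrices whose entries are finite sums $\sum c_l(s)e^{s\lambda_l}$, with $c_l\in\mathcal R$ and $\lambda_l\ge0$.

Multiplication on either side by a member of $\mathcal U$ does not increase the densities. Indeed, such a member is an anticausal multiplier times a fixed scalar stable rational all-pass function $b$. Proposition 3.2 handles the first factor. The second adds a bounded number of states, because $P_+(b\mathcal H_2^-)$ is the finite-dimensional space $\mathcal H_2\ominus b\mathcal H_2$.

*Step 2: diagonal systems.* Let $\Sigma$ be a rectangular diagonal matrix with entries $e^{-s\ell_j}$, $\ell_j\in\mathbb R$. Then both densities of $R\Sigma$ equal $\sum_j(\ell_j)_+$. The upper bound follows from (12) and (13) with $\tau=-\ell_j$. The lower bound follows from Proposition 4.3 applied to each column, since $n_j\ge0$ and $\sum n_j\le n$. In both cases let $\varepsilon\to0$ and then $\delta\to0$.

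In particular $R$ has density zero, and by Step 1 so does $RZ$ for every $Z\in\mathcal U$.

*Step 3: diagonalization.* Fix any real $\gamma,\tau$, admissible or not, and let $S_r=(q_{jk}e^{-sr_{jk}})$. We work with formal series $\sum c_le^{s\lambda_l}$, where $c_l\in\mathcal R$ and the exponents form a finite set or increase to $+\infty$. The *delay* of a nonzero series is minus its least exponent, and its *leading coefficient* is the corresponding $c_l$. A series whose leading coefficient is a unit of $\mathcal R$ is invertible, by the geometric series.

Subtracting $\gamma_j+\tau_k$ preserves (A3). So the delay of each minor of $S_r$ is the maximum weight of a perfect matching in the corresponding submatrix of $r$. Its leading coefficient is a signed product of $q_{jk}$'s, which is a unit by (A2).

Perform Gaussian elimination, always choosing a pivot of largest delay. The pivots are quotients of minors and are therefore invertible. The row and column multipliers have nonnegative exponents. We obtain
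$$
S_r=U\Sigma U',\qquad\Sigma=\operatorname{diag}(e^{-s\ell_j}),\qquad\ell_1\ge\ell_2\ge\cdots,
$$
where $U$, $U'$ and their inverses have only nonnegative exponents.

By the Cauchy–Binet formula, $\ell_1+\dots+\ell_p$ is the largest delay of a $p\times p$ minor of $S_r$. This is the maximum weight of a matching of size $p$ in $r$. Maximizing over $p\ge0$ gives $\sum_j(\ell_j)_+=W(r)$.

In $U$, $U'$ and their inverses, discard the terms with exponent greater than $\max(\ell_1,0)$. This gives two identities between finite sums,
$$
S_r=U_1\Sigma U_2+Z_1,\qquad\Sigma=U_3S_rU_4+Z_2,
$$
with $U_1,\dots,U_4,Z_1,Z_2\in\mathcal U$. By Steps 1 and 2, both densities of $RS_r$ equal $W(r)$.

*Step 4: optimization.* For admissible delays, $RS_r\in\mathcal H_2$ and $\|G-\hat H_d\|=\|RS_r-\hat H\|$. This proves the first assertion and the upper bound on $n^\star$.

For the lower bound, take minimal models along a sequence $\varepsilon\to0$ that realizes the lower limit of $\pi n^\star/\Omega$. By Theorem 4.1(ii), the onset time of $R$ tends to zero. So its impulse response does not vanish identically on any interval $[0,h]$. The same holds for $q_{jk}R$, since a biproper factor acts as an invertible Volterra operator on $[0,h]$.

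By (1), it follows that $\gamma_j+\tau_k\le d_{jk}+o(1)$. Along a subsequence, the delays therefore converge to admissible ones, with residual matrix $r$. Increase each limiting delay by $h>0$, and call the new residual matrix $r^h$. For small $\varepsilon$, Proposition 3.2 with diagonal advances gives $N(RS_{r^h},\varepsilon)\le n^\star(\varepsilon)$. By Step 3, the lower limit is at least $W(r^h)$. Now let $h\to0$.

Finally, in a nonnegative square matrix a maximum-weight matching can be taken perfect. This gives the formula for $W(r)$. $\square$

### 4.2. Practical considerations

- The quantities $\Omega$ and $t_\varepsilon$, and $\nu$ up to a constant factor, can be read from the frequency and impulse responses. They suggest an order and initial delays for the algorithm of [3].
- The upper bounds apply to the globally optimal error. We do not claim that a local iteration attains it. The lower bounds apply to every reduction method.
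- The construction uses repeated poles. Models with simple poles, as assumed in [3], are dense among those of a given order, so the infimum of the error is the same.

## 5. Applications

**The chain of [3].** Let $G=\prod_{j=1}^N\mu_j/(s-\mu_j)$, with the $\mu_j$ equally spaced in $[-2,-1]$. The example of [3] is $N=20$. Fix a relative error $\varrho\le1/2$, define $x_\varrho$ by $\operatorname{erfc}(x_\varrho)=\varrho^2$, and let $N\to\infty$.

Then $|G(i\omega/\sqrt N)|^2$ tends to $e^{-\omega^2/2}$ and is dominated by $(1+\omega^2/4)^{-1}$. Hence $\Omega\sim x_\varrho\sqrt{2/N}$, $\nu\to x_\varrho^2$ and $D\sim N\log2$. Theorem 4.1 gives
$$
n(0,\varepsilon)\sim\frac{\sqrt2\,\log2}{\pi}\,x_\varrho\sqrt N,
\qquad\text{whereas}\qquad
n^\star(\varepsilon)\asymp\log\frac1\varrho .
$$
The saving observed in [3] thus grows without bound with the length of the chain. In particular, delay-free models do not converge uniformly over chains of lags.

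**The damping threshold.** The value $1/\sqrt2$ in Proposition 3.1 cannot be included in Corollary 4.1.

**Proposition 5.1 (Failure at damping $1/\sqrt2$).** *Let $G_N=(1+\sqrt2\,s+s^2)^{-N}$. There is an absolute $c_0>0$ such that, for every $n$ and all sufficiently large $N$, every delayed model of order at most $n$ has relative error at least $c_0$.*

*Proof.* Replace $s$ by $N^{-1/4}s$. Then $|G_N(i\omega)|^2=(1+\omega^4/N)^{-N}$, so $\|G_N\|$ is bounded and $|G_N|^2\ge e^{-1}$ on $I=[1/2,1]$. The phase lag is $\phi_N(\omega)=N\phi(N^{-1/4}\omega)$, where $\phi(x)=\sqrt2\,(x+x^3/3+\cdots)$. Hence $\phi_N''\ge cN^{1/4}$ on $I$ for large $N$.

Van der Corput's second derivative estimate [15, Ch. VIII] gives
$$
\Big|\int_Je^{ik(\phi_N(\omega)-\tau\omega)}d\omega\Big|\le CN^{-1/8}
$$
for all intervals $J\subset I$, all $\tau$ and all integers $k\ne0$. By Weyl's criterion, the argument of $e^{i\omega\tau}G_N(i\omega)$ becomes equidistributed, uniformly in $J$ and $\tau$.

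Split $I$ into at most $4n+1$ intervals on each of which $\hat H(i\omega)$ stays in one closed quadrant. Then $e^{i\omega\tau}G_N$ lies in the opposite quadrant on a set of total measure $1/8-o(1)$. On that set the pointwise error is at least $|G_N|$. $\square$

**A single dead time.** The sharp constant in Theorem 4.1(iii) also gives the exact asymptotics for the delay-free $\mathcal H_2$ problem studied in [8].

**Corollary 5.1 (Best rational approximation of a dead-time system).** *Let $G=e^{-ds}R$, where $d>0$ and $R$ is real, rational and stable, with $R(s)\sim as^{-r}$ at infinity, $a\neq0$ and $r\ge1$. The optimal $\mathcal H_2$ error $e_n(G)$ of delay-free models of order at most $n$ satisfies*
$$
e_n(G)\sim\frac{|a|}{\sqrt{\pi(2r-1)}}\Big(\frac{d}{\pi n}\Big)^{r-1/2}.
$$

*Proof.* The system $G_0=ae^{-ds}(1+s)^{-r}$ is regular, with $\nu=r$ and $D=d$ for $\Omega>1$. Theorem 4.1(iii) gives $n(0,\varepsilon)\sim d\Omega/\pi$, while $\varepsilon^2\sim a^2\Omega^{1-2r}/(\pi(2r-1))$. This proves the formula for $G_0$.

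The difference $G-G_0$ vanishes or has relative degree at least $r+1$. Proposition 4.1 with $\tau=0$ then gives $e_n(G-G_0)=O(n^{-r-1/2})$. Use
$$
e_{n+m}(G)\le e_n(G_0)+e_m(G-G_0)
$$
and the same inequality with $G$ and $G_0$ exchanged, taking $m=\lfloor\delta n\rfloor$. Let $n\to\infty$ and then $\delta\to0$. $\square$

## 6. Conclusion

For regular systems, the order of an $\mathcal H_2$ approximation has two parts. The first is set by the roll-off at the band edge. No delay removes it, but it is at most logarithmic in the relative accuracy, whatever the original order. The second is the time–bandwidth product of the delay left to the rational part. A free delay removes it in the scalar case. In the multivariable case, what remains is estimated by a linear program, and under (A1)–(A3) it is given asymptotically by a maximum-weight matching.

The constants in Theorem 4.1(i) have not been optimized, and the best exponent in Corollary 4.1 is not determined. It also remains open whether Theorem 4.3 has an exact counterpart for channels with different roll-offs.

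## References

[1] S. Skogestad, Simple analytic rules for model reduction and PID controller tuning, *J. Process Control* 13 (2003) 291–309.

[2] Y. Halevi, Reduced-order models with delay, *Int. J. Control* 64 (1996) 733–744.

[3] I. Pontes Duff, C. Poussot-Vassal, C. Seren, Optimal $\mathcal H_2$ model approximation based on multiple input/output delays systems, arXiv:1511.05252 (2015).

[4] S. Gugercin, A. C. Antoulas, C. Beattie, $\mathcal H_2$ model reduction for large-scale linear dynamical systems, *SIAM J. Matrix Anal. Appl.* 30 (2008) 609–638.

[5] P. Mlinarić, P. Benner, S. Gugercin, Interpolatory $\mathcal H_2$-optimality conditions for structured linear time-invariant systems, arXiv:2310.10618 (2023).

[6] A. J. R. Pelling, E. Sarradj, Adaptive reduced order modelling of discrete-time systems with input-output dead time, arXiv:2506.08870 (2025).

[7] K. Glover, J. Lam, J. R. Partington, Rational approximation of a class of infinite-dimensional systems I, II, *Math. Control Signals Systems* 3 (1990) 325–344 and 4 (1991) 233–246.

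[8] K. Glover, J. Lam, J. R. Partington, Rational approximation of a class of infinite-dimensional systems: the $L_2$ case, in: *Progress in Approximation Theory*, Academic Press, 1991.

[9] L. Baratchart, S. Chevillard, T. Qian, Minimax principle and lower bounds in $H^2$-rational approximation, arXiv:1501.01161 (2015).

[10] L. Baratchart, A. Borichev, S. Chevillard, C. Coiffard Marre, R. Zarouf, Lower bounds in $H^2$-rational approximation to Blaschke products, arXiv:2603.16295 (2026).

[11] H. J. Landau, H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty III, *Bell System Tech. J.* 41 (1962) 1295–1336.

[12] P. Borwein, T. Erdélyi, Nikolskii-type inequalities for shift invariant function spaces, *Proc. Amer. Math. Soc.* 134 (2006) 3243–3246.

[13] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.

[14] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

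[15] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
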